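# Barnes–Hut Bayesian multidimensional scaling can need an exponentially small opening angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnes–Hut Bayesian multidimensional scaling (BH-BMDS) replaces each distant group of objects by the centroids of its latent positions and of its features. The opening angle $\theta$ controls this approximation, and $\theta=0$ gives exact BMDS. We determine how small $\theta$ must be for the surrogate posterior to be reliable, for planar embeddings, a deterministic traversal and a fixed noise level $\sigma$. Suppose the features are unit vectors with no dominant direction, and the likelihood is Gaussian, or truncated Gaussian with small $\sigma$. For every small $\theta\ge e^{-cn/\sigma^2}$, the surrogate posterior shrinks the embedding by a factor close to $1/\sqrt2$ and reports about half the optimal stress. On many equidistant clusters, with $\sigma$ small enough in the truncated case, it scatters identical observations across the picture, whereas exact BMDS maps each cluster to its own point. The exponential scale is sharp: for all features in the unit ball, $\theta\le e^{-(\sigma^{-2}+2)n}$ makes the surrogate posterior concentrate on near-maximizers of the exact likelihood. The failure persists at angles for which the two likelihoods are equal at almost every draw from the exact posterior.

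## 1 Introduction

Bayesian multidimensional scaling (BMDS) places $n$ objects in a low-dimensional space, using a likelihood with one term per pair (Oh & Raftery, 2001). Sheth, Smith & Holbrook (2026), henceforth SSH, reduce its cost with a quadtree on the latent positions. They prove consistency when the error in every pairwise loss vanishes uniformly over configurations. Their Remark 1 proposes to meet this condition by letting $\theta\to0$.

Their theorem concerns Euclidean distances with independent noise. Their algorithm needs feature vectors, which have between 6 and 51 dimensions in their experiments. We ask how far the guarantee extends to that setting: which opening angles make BH-BMDS behave like exact BMDS?

In the worst case, only exponentially small ones do. A cell can be tiny in the latent plane and still contain very different features. Averaging them shortens dissimilarities, which can improve the apparent fit by order $n^2$. Packing unrelated objects into such cells costs only order $n\log(n/\theta)$ in log prior mass. The posterior therefore selects the configurations on which the approximation is wrong.

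We identify the embedding that results (Theorem 1), prove the matching converse (Theorem 2), and show that the effect can destroy cluster structure (Theorem 3). These results concern the surrogate posterior that SSH define as their target. Section 6 explains how it differs from their implemented sampler.

## 2 Related Work

The tree code is due to Barnes & Hut (1986), and van der Maaten (2014) adapted it to t-SNE. Salmon & Warren (1994) found large force errors at large opening angles. The effect studied here survives as $\theta\to0$, and it comes from the feature centroids introduced by SSH. Other fast Bayesian methods retain a subset of pairs (Sheth et al., 2024), or use grids and moments for network models (Rastelli et al., 2024; Li & Smith, 2026). We know of no earlier analysis of the BH-BMDS posterior for non-planar features.

Buja et al. (1994) found the limiting MDS solution when all dissimilarities are equal, and Damrich & Kobak (2026) study its stability for finite and noisy data. That solution, and the reduction to one-dimensional projections in Lemma A.4(a), are not new. We need the stronger statement that it remains optimal when each object may raise its own target dissimilarity. Lemma A.4(b) provides this.

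## 3 Preliminaries

### 3.1 Bayesian multidimensional scaling

The data are features $y_1,\dots,y_n\in\mathbb R^\Omega$, with $D_{ij}=\|y_i-y_j\|$. A configuration is $X=(x_1,\dots,x_n)\in(\mathbb R^2)^n$, with $r_{ij}=|x_i-x_j|$. The symbol $\mathbb E$ denotes an average over independent uniform indices in $\{1,\dots,n\}$. Fix $\sigma>0$ and $\chi\in\{0,1\}$, and set

$$
\ell(D,r)=\frac{(D-r)^2}{2\sigma^2}+\chi\log\Phi(r/\sigma).
$$

The choice $\chi=1$ gives the truncated Gaussian likelihood in the algorithm of SSH. The choice $\chi=0$ gives the Gaussian loss that their theory assigns to uncensored observations. The stress, risk and posterior are

$$
S(X)=\mathbb E(D_{ij}-r_{ij})^2,\qquad L(X)=\mathbb E\,\ell(D_{ij},r_{ij}),\qquad \Pi(dX)\propto e^{-n^2L(X)}\,\Pi_0(dX).
$$

As in their experiments, $\Pi_0$ makes the $x_i$ independent $N(0,I_2)$. We sum over ordered pairs, as their Equation 3 does. Counting each pair once changes only constants.

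### 3.2 Barnes–Hut algorithm

The root cell is an axis-parallel square containing all points, chosen by any measurable rule. Cells are divided into four equal half-open squares until each leaf holds at most one point. The traversal for target $i$ accepts a node if it is a leaf, or if its side is less than $\theta$ times the distance from $x_i$ to its centroid. Otherwise the node is opened.

The accepted nodes partition the objects. Let $\bar x_{ij}$ and $m_{ij}$ be the latent and feature centroids of the node that contains $j$ in the traversal for $i$. Put $\bar r_{ij}=|x_i-\bar x_{ij}|$ and $\bar D_{ij}=\|y_i-m_{ij}\|$. The surrogate quantities are

$$
\widehat S(X)=\mathbb E(\bar D_{ij}-\bar r_{ij})^2,\qquad \widehat L(X)=\mathbb E\,\ell(\bar D_{ij},\bar r_{ij}),\qquad \widehat\Pi(dX)\propto e^{-n^2\widehat L(X)}\,\Pi_0(dX).
$$

For unit features we define the *purity* $P(X)=\mathbb E\|m_{ij}\|^2$. It equals one exactly when every accepted node contains identical features.

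### 3.3 The disc law

Let $R=\pi/4$. Let $\nu_*$ be the law of the first two coordinates of a uniform point on the sphere of radius $R$ in $\mathbb R^3$. Every one-dimensional projection of $\nu_*$ is uniform on $[-R,R]$.

Let $W(X)$ be the sliced Wasserstein distance from the centered empirical law of $X$ to $\nu_*$. Thus $W(X)^2$ is the squared 2-Wasserstein distance between their projections, averaged over directions. Finally, put

$$
J(X)=\mathbb E(1-r_{ij})^2,\qquad J_*=1-\pi^2/12\approx0.1775 .
$$

## 4 A threshold for the opening angle

### 4.1 The surrogate posterior above the threshold

Below, $c$ and $C$ are positive absolute constants that may change between occurrences, and $c_0$ is a fixed small absolute constant.

**Assumption 1 (No dominant direction).** The features are unit vectors, and the largest eigenvalue $\lambda$ of $\mathbb E\,y_iy_i^\top$ is at most $c_0$.

No sampling model is assumed, and $\Omega$ need not grow with $n$.

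**Theorem 1 (Shrinkage and loss of purity).** *Suppose Assumption 1 holds and $0<\theta\le c_0$. Set*

$$
\varepsilon=\lambda+\theta+n^{-1/5}+\sigma^2\Big(\chi+\frac{\log(n/\theta)}{n}\Big).
$$

*With $\widehat\Pi$-probability at least $1-e^{-n}$,*

$$
W(X)^2+|\widehat S(X)-J_*|+P(X)\le C\varepsilon .
$$

*With $\Pi$-probability at least $1-e^{-n}$,*

$$
W(X/\sqrt2)^2+|S(X)-2J_*|\le C\varepsilon .
$$

When $\varepsilon$ is small, exact BMDS fills a disc of radius $\sqrt2R$ and BH-BMDS fills one of radius $R$.

**Corollary 1.** *There is an absolute $c>0$ with the following property. Suppose the features are unit vectors with $\lambda\le c$, that $\chi\sigma^2\le c$, and that $e^{-cn/\sigma^2}\le\theta\le c$. For $n$ large in terms of $\sigma$,*

$$
\widehat\Pi\big(S(X)\ge\inf S+0.1\big)\ge1-e^{-n}.
$$

**Remark 1.** This does not contradict the consistency theorem of SSH, because its uniform error hypothesis fails here. For small $\lambda$, large $n$ and every small $\theta>0$, Proposition A.2 gives bounded configurations with $\widehat S\approx J_*$. Yet $S\ge2J_*-C\lambda$ everywhere, by (A.7).

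**Remark 2.** SSH observe some shrinkage and attribute it to the Gaussian prior. Theorem 1 gives a different mechanism. Its proof uses only that the prior density is at least $e^{-Cn}$ when all points lie in a disc of radius 2.

**Proof Sketch.** A unit vector lies at distance about $\sqrt{1+\|m\|^2}$ from a centroid $m$. Pure cells thus give target distance $\sqrt2$, and mixed cells give target distance 1. We prove that the best surrogate fit over all configurations uses mixed cells and the law $\nu_*$, with a stability estimate. We then attain this fit by placing the objects at random in tiny clumps. The full proof is in Appendix A.

### 4.2 The surrogate posterior below the threshold

**Theorem 2 (Exponentially small angles suffice).** *Suppose $\|y_i\|\le1$ for all $i$ and $0\le\theta\le e^{-(\sigma^{-2}+2)n}$. There is a constant $C_\sigma$ such that, for $n$ large in terms of $\sigma$,*

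$$
\widehat\Pi\Big(L(X)\le\inf L+C_\sigma\frac{\log n}{n}\Big)\ge1-e^{-n}.
$$

For small $\sigma$, Corollary 1 and Theorem 2 locate the worst-case threshold at $\log(1/\theta)\asymp n/\sigma^2$. The approximation looks perfect long before this point.

**Proposition 1.** *Fix $\sigma$. If $\|y_i\|\le1$ and $\theta\le n^{-7}$, then with $\Pi$-probability tending to one every accepted node is a leaf, so that $\widehat L(X)=L(X)$.*

Comparing the two likelihoods at exact posterior draws therefore cannot detect the failure in Corollary 1. At these angles the traversal at such draws already takes order $n^2$ operations.

## 5 An example with equidistant clusters

Divide the objects into $K\ge2$ clusters of equal size, and give cluster $a$ the $a$th coordinate vector of $\mathbb R^K$ as its feature. Then $\lambda=1/K$. The purity is the probability that two independent members of an accepted node share a cluster, so $P\ge1/K$. Let $F_\delta(X)$ be the fraction of same-cluster pairs that lie within distance $\delta$.

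**Theorem 3 (Clusters are scattered).** *Fix $K$ and $\sigma$, with $\chi\sigma^2\le1/K$. Let $n\to\infty$ and $\theta\to0$, with $\log(1/\theta)=o(n)$.*

*(a) Under $\Pi$, $F_\delta\to1$ in probability for every $\delta>0$. For some $\delta_0=\delta_0(K,\sigma)>0$, the fraction of different-cluster pairs within distance $\delta_0$ tends to zero in probability.*

*(b) If $K\ge1/c_0$, then for every $\delta>0$, with $\widehat\Pi$-probability tending to one,*

$$
P(X)\le C/K,\qquad F_\delta(X)\le C(\delta+K^{-1/3}).
$$

*(c) If $\chi=0$ and $K\ge11$, there is $\delta>0$ such that $\widehat\Pi(S\le\inf S+\delta)\to0$.*

In (b), the purity is within a constant factor of its value under random labels. For large $K$, at least 90% of pairs with identical features are separated by an absolute constant, in a picture whose radius is about $\pi/4$. Part (c) shows that an asymptotic error already occurs in eleven dimensions.

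## 6 Discussion

Sending $\theta$ to zero at any subexponential rate does not in general recover exact BMDS. The source of the error is the feature centroid. Suppose each accepted node instead supplied the averages of $D_{ij}$ and $D_{ij}^2$ over its members. Lemma A.1 would then bound the error in the stress by $C\theta(1+\mathbb E r_{ij}^2)$ at every configuration. In Section 5, one label histogram per node gives these averages.

Our results have three limitations. First, they describe $\widehat\Pi$, the stationary measure of any exact sampler for the deterministic surrogate, and say nothing about mixing times. Algorithm 1 of SSH uses a noisy traversal and evaluates only the moving object's own terms. It omits that object's effect on the centroids seen by others, and we make no claim about its stationary measure. Second, $\sigma$ is fixed, as in their theory, and our lower bounds need it to be small when $\chi=1$. Third, the constants are not optimized, and Theorem 1 does not cover their experimental value $\theta=2$.

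## Appendix A: The threshold for BH-BMDS

Throughout, $\theta\le1/4$. Whenever a tree is built, the latent points are distinct, as holds almost surely. Write $\bar y=\mathbb E y_i$. We repeatedly use the identity, valid for $b>0$,

$$
(D-r)^2=(b-r)^2+\Big(1-\frac rb\Big)(D^2-b^2)+\frac rb(D-b)^2. \tag{A.1}
$$

### A.1 Proof strategy for Theorem 1

1. Bound the effects of the tree and of correlations between features (Sections A.2 and A.3).
2. Use a stability inequality for $\nu_*$ to bound $\widehat S$ from below everywhere (Sections A.4 and A.5).
3. Construct a set of sufficient prior mass that nearly attains the bound (Section A.6).

### A.2 Two estimates for the tree

**Lemma A.1.** *The accepted cell containing $j$ for target $i$ has side at least $\theta r_{ij}/4$. If it is not a leaf, its diameter is at most $3\theta r_{ij}$. In all cases,*

$$
|\bar r_{ij}-r_{ij}|\le|x_j-\bar x_{ij}|\le3\theta r_{ij}.
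$$

*Proof.* An accepted internal cell of side $w$ satisfies $w<\theta(r_{ij}+\sqrt2w)$, so $\sqrt2w\le3\theta r_{ij}$. For a leaf, $\bar x_{ij}=x_j$. Taking $j=i$ shows that the root is opened. Every accepted cell therefore has an opened parent of side $2w$, which gives $r_{ij}\le2w/\theta+2\sqrt2w\le4w/\theta$. ∎

Nearby targets see finer cells, whose centroids have larger norms on average. The next lemma makes this precise. Put

$$
u_{ij}=\sqrt{1+\|m_{ij}\|^2}-1,\qquad \bar u_j=\mathbb E_iu_{ij},\qquad g_j=\mathbb E_ir_{ij}.
$$

For unit features, $\|m_{ij}\|^2/3\le u_{ij}\le1/2$.

**Lemma A.2.** *For unit features, $\mathbb E\,u_{ij}r_{ij}\le\mathbb E\,\bar u_jg_j+3\theta\,\mathbb E r_{ij}$.*

*Proof.* We have

$$
\mathbb E\,u_{ij}r_{ij}-\mathbb E\,\bar u_jg_j=\tfrac12\mathbb E\,(u_{ij}-u_{i'j})(r_{ij}-r_{i'j}).
$$

Fix $i,i'$. The maximal nodes among those accepted by either target partition the objects. A node accepted by both contributes zero.

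Any other maximal node $B$ is accepted by one target, say $i$, and opened by the other. Its latent centroid $\bar x_B$ therefore satisfies $|x_i-\bar x_B|>|x_{i'}-\bar x_B|$. Its feature centroid is the average of $m_{i'j}$ over $j\in B$. Convexity of $m\mapsto\sqrt{1+\|m\|^2}$ then gives $\sum_{j\in B}(u_{ij}-u_{i'j})\le0$.

By Lemma A.1, $r_{ij}-r_{i'j}$ differs from the positive number $|x_i-\bar x_B|-|x_{i'}-\bar x_B|$ by at most $6\theta r_{ij}$. Hence

$$
\sum_{j\in B}(u_{ij}-u_{i'j})(r_{ij}-r_{i'j})\le3\theta\sum_{j\in B}(r_{ij}+r_{i'j}).
$$

Sum over $B$ and average over $i,i'$. ∎

### A.3 Correlations between features

**Lemma A.3.** *For unit features and centered $X$,*

$$
\|\bar y\|^2\le\lambda,\qquad \mathbb E\langle y_i,m_{ij}\rangle^2\le\mathbb E\langle y_i,y_j\rangle^2\le\lambda,\qquad \big|\mathbb E\langle y_i,y_j\rangle r_{ij}\big|\le4\lambda(\mathbb E|x_i|^2)^{1/2}.
$$

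*Proof.* For real numbers $f_j$, Cauchy–Schwarz gives

$$
\|\mathbb E f_jy_j\|^2\le\lambda\,\mathbb E f_j^2. \tag{A.2}
$$

Taking $f_j=1$ proves the first claim. The second follows from Jensen's inequality within each node and the definition of $\lambda$.

The matrix $k_{ij}=|x_i|+|x_j|-r_{ij}$ is positive semidefinite (Schoenberg, 1938). Writing it as a sum of rank-one matrices and applying (A.2) gives $0\le\mathbb E\langle y_i,y_j\rangle k_{ij}\le2\lambda\mathbb E|x_i|$. Also by (A.2), $|\mathbb E\langle y_i,y_j\rangle|x_i||\le\lambda(\mathbb E|x_i|^2)^{1/2}$. These two bounds prove the third claim. ∎

### A.4 Stability of the disc law

**Lemma A.4.** *For centered $X$, with $W=W(X)$:*

*(a) $J(X)=J_*+4W^2$. The same identity holds for any centered planar law with finite second moment.*

*(b) $\mathbb E(g_j-0.995)_+^2\le3.98\,W^2$.*

*(c) $\mathbb E(|x_j|-2R)_+^2\le6W^2$.*

*Proof.* Write $\mathbb E_e$ for the average over unit vectors $e$ in the plane. Then $|v|=\frac\pi2\mathbb E_e|\langle v,e\rangle|$ and $|v|^2=2\mathbb E_e\langle v,e\rangle^2$.

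Let $q_e$ be the quantile function of $\langle x_j,e\rangle$, parametrized by $z\in[-1,1]$. Set

$$
h_e(z)=q_e(z)-Rz,\qquad H_e(z)=\int_{-1}^zh_e .
$$

For $z$ uniform on $[-1,1]$, we have $W^2=\mathbb E_e\mathbb E_zh_e(z)^2$. Centering gives $H_e(\pm1)=0$. Since $q_e$ is nondecreasing,

$$
\mathbb E_{z'}|q_e(z)-q_e(z')|=zq_e(z)-\int_{-1}^zq_e=\frac R2(1+z^2)+zh_e(z)-H_e(z). \tag{A.3}
$$

The middle expression has mean $2\mathbb E_z[zq_e(z)]$. Therefore

$$
J=1+\mathbb E_e\mathbb E_z\big[4q_e^2-2\pi zq_e\big]=J_*+4W^2,
$$

which is (a).

For (b), take $j$ uniform and an independent $U$ uniform on $[0,1]$. For almost every $e$ the projections are distinct. Define

$$
z(e)=\frac2n\big(\text{rank of }\langle x_j,e\rangle-1+U\big)-1 .
$$

For each such $e$, the variable $z(e)$ is uniform on $[-1,1]$ and $q_e(z(e))=\langle x_j,e\rangle$.

Fix $(j,U)$ and work in $L^2$ of the circle, with norm $\|\cdot\|_e$. Decompose $z=\zeta+\xi$, where $\zeta$ is the orthogonal projection onto the linear functions of $e$. The function

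$$
h(e):=h_e(z(e))=\langle x_j,e\rangle-Rz(e)
$$

equals $h_1-R\xi$ with $h_1$ linear. Averaging (A.3) over $e$ gives

$$
g_j=\frac{\pi^2}{16}\big(1+\|\zeta\|_e^2-\|\xi\|_e^2\big)+\frac\pi2\,\mathbb E_e\big[\zeta h_1-H_e(z(e))\big]. \tag{A.4}
$$

We first bound the first term of (A.4). Choose the angular coordinate $\varphi$ so that $\zeta=\sqrt2\|\zeta\|_e\cos\varphi$, and let

$$
f=\tfrac85\cos^5\varphi=\cos\varphi+\tfrac12\cos3\varphi+\tfrac1{10}\cos5\varphi .
$$

Since $|z|\le1$,

$$
\frac{\|\zeta\|_e}{\sqrt2}-\sqrt{0.13}\,\|\xi\|_e\le\mathbb E_e[zf]\le\mathbb E_e|f|=\frac{128}{75\pi}.
$$

Thus $\|\zeta\|_e\le0.769+0.51\|\xi\|_e$. The first term of (A.4) is then at most

$$
0.982+0.484\|\xi\|_e-0.456\|\xi\|_e^2\le0.995+\tfrac13\|\xi\|_e .
$$

For the second term, put $k^2=\mathbb E_e[H_e(z(e))^2/(1-z(e)^2)]$. Two applications of Cauchy–Schwarz give

$$
\mathbb E_e\big[\zeta h_1-H_e(z(e))\big]\le\|\zeta\|_e\|h_1\|_e+\sqrt{1-\|z\|_e^2}\;k\le\sqrt{\|h_1\|_e^2+k^2}.
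$$

Since $\|h\|_e^2=\|h_1\|_e^2+R^2\|\xi\|_e^2$, a third application yields

$$
(g_j-0.995)_+^2\le\Big(\frac1{9R^2}+\frac{\pi^2}4\Big)\big(\|h\|_e^2+k^2\big)\le2.65\big(\|h\|_e^2+k^2\big).
$$

The mean of $\|h\|_e^2$ over $(j,U)$ is $W^2$. For Lipschitz $H$ vanishing at $\pm1$, integration by parts gives

$$
0\le\int_{-1}^1\Big(H'+\frac{2zH}{1-z^2}\Big)^2=\int_{-1}^1H'^2-2\int_{-1}^1\frac{H^2}{1-z^2}.
$$

So the mean of $k^2$ is at most $W^2/2$. As $2.65\cdot\frac32<3.98$, this proves (b).

For (c), note that $|h(e)|\ge(|\langle x_j,e\rangle|-R)_+$. On two thirds of the circle, the right side is at least $(|x_j|-2R)_+/2$. ∎

### A.5 A uniform lower bound for the surrogate stress

**Proposition A.1.** *Under Assumption 1, if $\theta\le c_0$, then every configuration satisfies*

$$
\widehat S(X)\ge J_*+c\big(W(X)^2+P(X)\big)-C(\lambda+\theta).
$$

*Proof.* Translate $X$ and its tree so that $X$ is centered. Then $\mathbb E|x_i|^2\le C(1+W^2)$ by Lemma A.4(c).

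Put $b_{ij}=1+u_{ij}$ and $a_{ij}=\langle y_i,m_{ij}\rangle$, so that $\bar D_{ij}^2=b_{ij}^2-2a_{ij}$. By (A.1) and the bound $0\le1-1/b_{ij}\le\|m_{ij}\|/2$,

$$
\widehat S\ge\mathbb E(b_{ij}-\bar r_{ij})^2-2\mathbb E\,a_{ij}(1-\bar r_{ij})-\mathbb E\,|a_{ij}|\,\bar r_{ij}\|m_{ij}\|. \tag{A.5}
$$

We treat the three terms in turn.

For the first, Lemmas A.1 and A.2 and Jensen's inequality give

$$
\mathbb E(b_{ij}-\bar r_{ij})^2\ge J+\mathbb E\big[2\bar u_j(1-g_j)+\bar u_j^2\big]-C\theta(1+W^2).
$$

For $u\ge0$ we have $2u(1-g)+u^2\ge0.01u-(g-0.995)_+^2$. By Lemma A.4, the first term is therefore at least

$$
J_*+0.02\,W^2+P/300-C\theta(1+W^2).
$$

For the second, $\bar r_{ij}$ is constant on each accepted node. Hence $\mathbb E\,a_{ij}(1-\bar r_{ij})=\mathbb E\langle y_i,y_j\rangle(1-\bar r_{ij})$. By Lemmas A.1 and A.3, its absolute value is at most $C(\lambda+\theta)(1+W^2)$.

For the third, use $r_{ij}\le4R+(|x_i|-2R)_++(|x_j|-2R)_+$. Lemmas A.1 and A.4(c) give $\mathbb E\,\bar r_{ij}^2\|m_{ij}\|^2\le C(P+W^2)$. By Lemma A.3 and Cauchy–Schwarz, the third term has size at most

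$$
C\sqrt{\lambda(P+W^2)}\le(P+W^2)/600+C\lambda .
$$

Substitute these bounds into (A.5), and take $c_0$ small enough to absorb $C(\lambda+\theta)W^2$. ∎

### A.6 Configurations that mislead the tree

**Proposition A.2.** *For unit features, $\theta>0$ and $s\in[1/2,1]$, there is a set $\mathcal A$ of configurations in the unit disc with Lebesgue measure at least $e^{-Cn\log(n/\theta)}$, on which*

$$
J(X/s)\le J_*+Cn^{-1/5},\qquad \mathbb E\|m_{ij}-\bar y\|\le Cn^{-1/5}.
$$

*In particular, on $\mathcal A$,*

$$
\widehat S(X)\le\mathbb E\big(\|y_i-\bar y\|-r_{ij}\big)^2+C(\theta+n^{-1/5}). \tag{A.6}
$$

*Proof.* Let $M=\lceil n^{1/4}\rceil$ and $\rho=\theta/(50n)$. Draw $M$ centers independently from $\nu_*$ and multiply them by $s$. Each object independently chooses a uniform center, and then a uniform position within distance $\rho$ of it. Consider three nonnegative random variables:

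- $A_1=J(X/s)-J_*$;
- $A_2$, the fraction of pairs of objects whose centers are within distance $1/n$;
- $A_3=\sup_Q\big\|\sum_j(y_j-\bar y)\mathbf 1\{x_j\in Q\}\big\|$, over axis-parallel rectangles $Q$.

Two different objects choose the same center with probability $1/M$. Lemma A.4(a), applied to $\nu_*$, therefore bounds the expectation of $A_1$ by $C/M$. The same bound holds for $A_2$, since projections of $\nu_*$ have bounded density.

Given the centers, the $x_j$ are i.i.d., so each sum in $A_3$ has mean zero. Symmetrize it with independent signs. Rectangles cut out at most $(n+1)^4$ subsets of the points. For each subset, the norm of the signed sum has mean at most $2\sqrt n$ and is sub-Gaussian at scale $C\sqrt n$, by the bounded differences inequality. Thus $A_3$ has expectation at most $C\sqrt{n\log n}$.

By Markov's inequality, we can fix the centers so that the event

$$
\mathcal A=\{A_1\le C/M,\ A_2\le C/M,\ A_3\le C\sqrt{n\log n}\}
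$$

has conditional probability at least $1/2$. The conditional density of $X$ is at most $(\pi\rho^2)^{-n}$, which gives the volume bound.

Fix $X\in\mathcal A$ and a target $i$. Call a clump *far* if its center is more than $1/n$ from the center chosen by $i$. By Lemma A.1, an accepted cell containing a point of a far clump has side at least $\theta/(8n)>2\rho$. The clump meets at most four grid squares at the finest level among these cells, so it meets at most four of the cells.

At most $4M$ accepted nodes therefore contain points of far clumps. Each contributes at most $A_3$ to $\sum_j\|m_{ij}-\bar y\|$. Every other node contributes at most 2 per member. Averaging over $i$ gives

$$
\mathbb E\|m_{ij}-\bar y\|\le4MA_3/n+2A_2\le Cn^{-1/5}.
$$

All distances are bounded on $\mathcal A$, so Lemma A.1 gives (A.6). ∎

### A.7 Proof of Theorem 1 and Corollary 1

Take $s=1$ in Proposition A.2. We have

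$$
\mathbb E\big|\|y_i-\bar y\|-1\big|\le\|\bar y\|^2+2\mathbb E|\langle y_i,\bar y\rangle|\le3\lambda .
$$

So (A.6) gives $\widehat S\le v:=J_*+C(\lambda+\theta+n^{-1/5})$ on $\mathcal A$. Since $-\log2\le\log\Phi\le0$ on $[0,\infty)$,

$$
\widehat\Pi(\widehat S>v+t)\le\exp\Big\{-\frac{n^2t}{2\sigma^2}+\chi n^2\log2+Cn\log(n/\theta)\Big\}.
$$

This is at most $e^{-n}$ for $t=C\sigma^2(\chi+n^{-1}\log(n/\theta))$. Proposition A.1 now gives the first assertion of the theorem.

For the exact posterior, apply (A.1) with $b=\sqrt2$ and $D_{ij}^2-2=-2\langle y_i,y_j\rangle$. Dropping the last term and using Lemmas A.3 and A.4 gives, for all $X$,

$$
S(X)\ge2J_*+8W(X/\sqrt2)^2-C\lambda\big(1+W(X/\sqrt2)\big). \tag{A.7}
$$

On $\sqrt2\mathcal A$, the dropped term is at most $C\mathbb E\langle y_i,y_j\rangle^2\le C\lambda$. Thus $S\le2J_*+C(\lambda+n^{-1/5})$ there. The same probability bound, together with (A.7), proves the second assertion.

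In Corollary 1, $\varepsilon$ is as small as we please once $c$ is small and $n$ is large. The triangle inequality gives

$$
W(X/\sqrt2)\ge(1-1/\sqrt2)R/\sqrt3-W(X)/\sqrt2,
$$

and $8(1-1/\sqrt2)^2R^2/3>0.14$. Combine Theorem 1 and (A.7) with $\inf S\le2J_*+C\varepsilon$. ∎

### A.8 Proof of Theorem 2 and Proposition 1

Write $L_*=\inf L$, so that $L_*\le2/\sigma^2$. Choose a centered configuration with $L\le L_*+1/n$. Its mean squared norm is at most $C_\sigma$. Move each point uniformly within a disc of radius $1/n$. The resulting configurations have $L\le L_*+C_\sigma/n$ and prior density at least $e^{-C_\sigma n}$.

With probability at least $1-n^4\theta\ge1/2$, no two of the moved points are within $\sqrt\theta$. All distances are at most $C_\sigma\sqrt n$, so Lemma A.1 then shows that only leaves are accepted. Hence

$$
\int e^{-n^2\widehat L}\,d\Pi_0\ge\exp\{-n^2L_*-C_\sigma n\log n\}. \tag{A.8}
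$$

This also holds for $\theta=0$, where it proves the theorem directly. Assume now that $\theta>0$.

The event $\max_j|x_j|>\theta^{-1/4}$ has prior probability at most $ne^{-\theta^{-1/2}/2}$. Since $\widehat L\ge-1$, (A.8) makes its posterior probability less than $e^{-n}/2$. We work outside this event.

Let $Z$ count the objects that have another object within distance $\sqrt\theta$. By Lemma A.1, every member of an accepted internal node is counted. Within such a node, averaging over its members $j$ gives

$$
\bar D_{ij}\le\operatorname{avg}D_{ij},\qquad \operatorname{avg}D_{ij}^2-\bar D_{ij}^2=\operatorname{avg}\|y_j-m_{ij}\|^2\le1 .
$$

Expand the squares and apply Lemma A.1, noting that $\theta r_{ij}^2\le4\sqrt\theta$. We obtain

$$
\widehat L\ge L-\Big(\frac1{2\sigma^2}+\log2\Big)\frac Zn-C_\sigma\sqrt\theta .
$$

If $Z=z$, the graph of pairs within distance $\sqrt\theta$ contains a forest with $\lceil z/2\rceil$ edges. A given forest with $m$ edges occurs with prior probability at most $\theta^m$, as one sees by integrating out leaves in turn. There are at most $n^{2m}$ such forests. Thus $\Pi_0(Z=z)\le(n^2\theta)^{z/2}$.

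For large $n$, the hypothesis on $\theta$ gives

$$
(n^2\theta)^{z/2}\exp\Big\{\Big(\frac1{2\sigma^2}+\log2\Big)nz\Big\}\le1 .
$$

Summing over $z$ and dividing by (A.8) yields

$$
\widehat\Pi(L>L_*+t)\le e^{-n}/2+\exp\{-n^2t+C_\sigma n\log n\}.
$$

This proves Theorem 2.

For Proposition 1, (A.8) with $\theta=0$ shows that $\max_j|x_j|\le n^2$ with $\Pi$-probability tending to one. Given other points in this disc, the conditional log density of $x_j$ is $C_\sigma n^3$-Lipschitz on $\{|x_j|\le n^2+1\}$. The conditional density is therefore at most $C_\sigma n^6$ on $\{|x_j|\le n^2\}$.

By Lemma A.1, accepting an internal node requires two points within distance $6\theta n^2$. A union bound over pairs gives this event probability at most $C_\sigma n^{12}\theta^2+o(1)$, which tends to zero. ∎

## Appendix B: Proof of Theorem 3

**Part (a).** For $p_1,\dots,p_K\in\mathbb R^2$, set

$$
\Lambda(p)=K^{-2}\sum_{a\ne b}\ell(\sqrt2,|p_a-p_b|).
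$$

This function is continuous and coercive modulo translation. No minimizer has coincident points, by the argument of de Leeuw (1984). Indeed, $\partial_r\ell(\sqrt2,0)<0$ under our assumption on $\sigma$. If $p_a=p_b$, the one-sided derivatives for moving $p_a$ in two opposite directions then have negative sum. By compactness, all distances in a near-minimizer lie in a fixed interval $[2\delta_0,1/\delta_0]$.

Let $p$ consist of one independent uniform representative from each cluster of $X$. Placing each cluster at its point of a minimizer of $\Lambda$ attains $\inf L$. Since $\ell(0,r)-\ell(0,0)\ge r^2/(2\sigma^2)$,

$$
L(X)-\inf L\ge\mathbb E_p\big[\Lambda(p)-\min\Lambda\big]+\frac1{2\sigma^2K}\,\mathbb E\big[r_{ij}^2\mid\text{same cluster}\big].
$$

Consequently, any sequence of configurations with $L-\inf L\to0$ has the following property.

**(B.1)** There are representatives with mutual distances in $[2\delta_0,1/\delta_0]$ such that all but $o(n)$ objects lie within $o(1)$ of their own representative.

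Theorem 2 with $\theta=0$ now proves (a).

**Part (b).** Here $\varepsilon\le2/K+o(1)$. Theorem 1 gives $P+W^2\le C/K$ with probability tending to one, and in particular $\mathbb E r_{ij}\le C$.

Let $\kappa(x,x')=(1-|x-x'|/(2\delta))_+$. Let $p$ be the largest fraction of objects in any disc of radius $2\delta$. The function $\kappa$ is $1/(2\delta)$-Lipschitz in each argument. By Lemma A.1, we may replace $x_j,x_{j'}$ by $\bar x_{ij},\bar x_{i'j'}$, average the features within nodes, and then restore the positions. This gives

$$
\frac{F_\delta}{2K}\le\mathbb E\langle y_j,y_{j'}\rangle\kappa(x_j,x_{j'})\le\mathbb E\langle m_{ij},m_{i'j'}\rangle\kappa(x_j,x_{j'})+\frac{C\theta}\delta\le pP+\frac{C\theta}\delta .
$$

The last step uses $2\langle m,m'\rangle\le\|m\|^2+\|m'\|^2$ and symmetry.

In every direction $e$, the quantile function $q_e$ varies by at most $4\delta$ on some interval of length $2p$. On that interval, $Rz$ has standard deviation $Rp/\sqrt3$ and $q_e$ has standard deviation at most $2\delta$. Thus $W\ge\sqrt p\,(Rp/\sqrt3-2\delta)$, and so $p\le C(\delta+W^{2/3})$. Since $K\theta/\delta\to0$, this proves (b).

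**Part (c).** Every feature satisfies $\|y_i-\bar y\|=s:=\sqrt{1-1/K}$. Apply Proposition A.2 with this $s$, followed by the probability bound of Section A.7. With $\widehat\Pi$-probability tending to one,

$$
\widehat S(X)\le(1-1/K)J_*+o(1). \tag{B.2}
$$

On the other hand, every configuration satisfies

$$
S(X)=2J(X/\sqrt2)+\mathbb E\big[\mathbf 1\{\text{same cluster}\}(2\sqrt2\,r_{ij}-2)\big]\ge2J_*-2/K. \tag{B.3}
$$

The bound in (B.3) exceeds $(1-1/K)J_*$ when $K>(2-J_*)/J_*\approx10.27$.

If (c) failed, there would be a subsequence of configurations satisfying both (B.2) and $S-\inf S\to0$. Call the $o(n)$ objects excluded in (B.1) *exceptional*. For non-exceptional $i$ and $j$, Lemma A.1 shows that all members of the accepted node containing $j$ are within $o(1)$ of $x_j$. Its non-exceptional members therefore share one feature.

For each non-exceptional target, $\sum_j\|m_{ij}-y_j\|$ is thus at most four times the number of exceptional objects. Hence $\mathbb E\|m_{ij}-y_j\|^2\to0$. As $\mathbb E r_{ij}^2$ is bounded, Lemma A.1 and Cauchy–Schwarz give $\widehat S-S\to0$. This contradicts (B.2) and (B.3). ∎
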